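\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Zb}{\overline{\mathbb{Z}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Aff}{\mathsf{Aff}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{Worst-Case Fragmentation of Parametric Integer Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
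Parametric strategy iteration divides the parameter space of a system of integer
equations into convex regions on which the least solution is affine or infinite.
Consider systems with $n$ unknowns, $k$ parameters and $m$ occurrences of maximum,
minimum and test, on which strategy iteration takes at most $d$ rounds. Gawlitza,
Schwarz and Seidl bounded the number of regions by $2^{O(dnm)}$ and gave an
example that needs $2^{\Omega(m)}$.

We show that the worst case for the least solution is
$2^{\Theta(m\cdot\min(k,d,m))}$, for all $k\geq1$, $d\geq7$ and $m\geq26$. The
lower bound uses constants of $O(m)$ bits. We also identify the cause of the
factor $k$. Besides maximum, a system may use minimum, tests, and sums or
multiples of unknowns. With only one of these three features, $2^{O(m\log^2m)}$
regions suffice for any number of parameters. With any two of them, $k\geq2$ and
no bound on the rounds, the worst case is $2^{\Theta(m\cdot\min(k,m))}$.

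For unrestricted $k$ and $d$, region trees therefore need $2^{\Theta(m^2)}$ leaves
in the worst case, whereas unordered decision diagrams of size $2^{O(m)}$ always
exist. As a by-product, algorithms restricted to linear arithmetic need
quadratically many comparisons on a class of non-parametric systems for which
cubic algorithms are known.
\end{abstract}

\section{Introduction}\label{s:intro}

The answer to a parametric optimization problem is a case distinction. It lists
regions of the parameter space together with a formula for each of them
\cite{Fea88}. How many cases are needed is a classical question, studied, e.g.,
for shortest paths \cite{Gus80,Car83}. Gawlitza, Schwarz and Seidl \cite{GSS14}
compute answers of this form for interval analysis of programs. Their algorithm,
\emph{parametric strategy iteration} (PSI), solves a system of integer equations
for all parameter settings at once and stores the result in \emph{region trees}.
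They call the number of regions the \emph{fragmentation}.

Suppose that a system has $n$ unknowns and $m=m_\vee+m_\wedge+m_;$ occurrences of
maximum, minimum and test, and that PSI takes $d$ rounds. Theorem~2 of \cite{GSS14}
bounds the fragmentation by
\begin{equation}\label{eq:old}
2^{\,d\cdot(m_\vee+(n+1)m_\wedge+m_;)} ,
\end{equation}
where the available bound on $d$ is itself exponential. In the other direction, an
example due to Barth \cite[Example~4]{GSS14} needs $2^{\Omega(m)}$ regions.

One may expect that example to be essentially the worst. A system without cycles
has at most $2^m$ regions, however many parameters it has, because each operator
cuts a region into at most two. With cycles, an operator is evaluated repeatedly.
But values only grow during a least fixpoint computation, so there is no evident
way to reset a subsystem and run it on fresh input. The following program shows
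that no reset is necessary.

\begin{example}\label{e:prog}
Let $\ell\geq2$ and $L=2^\ell$. The procedure ${\it fold}(a,b)$ consists of the
$\ell$ lines
\[
{\bf if}\;(a>b)\;{\it swap}(a,b);\quad a=a+w;
\qquad\qquad(w=L/2,\,L/4,\ldots,1)
\]
and returns $a$. The main program consists of the $k$ lines
\[
{\bf choose}\;a\leq jL+\bp_j,\;b\leq jL-\bp_j;\quad
{\bf if}\;({\it fold}(a,b)<jL+L/2)\;{\bf halt};
\qquad(j=1,\ldots,k).
\]
An interval analysis that merges all calls yields $O(\ell+k)$ equations. The
offsets $jL$ make the upper bounds of each call dominate those of the earlier
calls. For $|\bp_j|\leq L/2$, the analysis reports that the end of the program is
reachable exactly when all $\bp_j$ are odd. This takes $2^{(\ell-1)k}$ regions,
although the equations contain the procedure only once. \qed
\end{example}

\noindent
In this paper, we determine the worst-case fragmentation of the least solution up
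to a constant factor in the exponent. For $k\geq1$ parameters, $d\geq7$ rounds and
$m\geq26$ operators, it is
\[
2^{\Theta(m\cdot\min(k,\,d,\,m))} .
\]
The upper bound does not depend on the numbers in the system. It rests on a
description of a whole round by one of $3^m$ polyhedra (Section~\ref{s:upper}). The
lower bound uses constants of $O(m)$ bits. It refines Example~\ref{e:prog} such
that each call costs only three rounds (Section~\ref{s:lower}). We then classify
the sets of operators for which $2^{\Omega(m^2)}$ regions can occur
(Section~\ref{s:restricted}). Finally, we draw conclusions for implementations
(Section~\ref{s:impl}). In particular, the factor $n$ in \eqref{eq:old} can be
dropped for the results of the rounds. It cannot be dropped for the values inside
a round, if the equations may be visited in an arbitrary order.

\section{Basic Concepts}\label{s:basics}

We use the equations of \cite{GSS14}. Let $\Zb=\ZZ\cup\{-\infty,\infty\}$. We write
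$\vee$ for maximum and $\wedge$ for minimum. The \emph{test} $a\,;b$ has the value
$b$ if $a\geq0$, in which case it \emph{succeeds}, and the value $-\infty$
otherwise. A sum or a multiple with an argument $-\infty$ equals $-\infty$. Apart
from that, $a+\infty=\infty$, $0\cdot\infty=0$, and $c\cdot\infty=\infty$ for
$c>0$. Expressions are given by
\[
e\;::=\;a\mid\bp\mid-\bp\mid\bx\mid e_1\wedge e_2\mid e_1+e_2\mid e_1\,;e_2\mid c\cdot e_1
\]
for constants $a\in\Zb$, scalars $c\in\mathbb N$, parameters $\bp$ and unknowns
$\bx$. A system $\E$ has one equation $\bx=e_0\vee\ldots\vee e_r$ with $r\geq1$ for
each of its $n$ unknowns. The $e_i$ are the \emph{alternatives} of $\bx$. As PSI
requires, $e_0$ is a constant, called the \emph{leading constant}. Where we
neither display nor specify it, it is $-\infty$. The number
$m=m_\vee+m_\wedge+m_;$ of \emph{operators} counts all occurrences of the binary
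symbols $\vee$, $\wedge$ and ``$;$'', including the $\vee$ after each leading
constant. Thus $n\leq m$.

A parameter setting $\pi\in\ZZ^k$ turns $\E$ into a system $\E_\pi$ without
parameters. Its least solution assigns the value $\rho^*\,\bx\,\pi$ to $\bx$. All
operations are monotonic and preserve suprema of ascending chains. The least
solution is therefore the supremum of the \emph{Kleene iterates}, which are
obtained from $-\infty$ by repeatedly evaluating all right-hand sides. We also use
the Knaster--Tarski theorem. An assignment that dominates its right-hand sides
lies above the least solution, and an assignment that is dominated by its
right-hand sides lies below the greatest solution.

A subset of $\ZZ^k$ is \emph{convex} if it contains all integer points of its
convex hull. A \emph{polyhedron} is the set of integer solutions of finitely many
linear inequalities. The set $\Aff$ consists of the affine functions
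$\ZZ^k\to\ZZ$ and the constant functions $-\infty$ and $\infty$. The
\emph{fragmentation} of a family of functions $\ZZ^k\to\Zb$ is the least size of a
partition of $\ZZ^k$ into convex sets such that, on each set, each of the
functions agrees with an element of $\Aff$. In \cite{GSS14}, fragmentation is
attached to a given representation. We minimize over representations, so our lower
bounds hold for all of them.

A \emph{decision diagram} is a rooted acyclic graph whose inner nodes branch on
linear inequalities over the parameters and whose sinks provide an element of
$\Aff$ for each unknown. A \emph{region tree} is a decision diagram which is a
tree, has no leaf with an empty region, and respects a fixed order of the
inequalities along all paths. It has at least as many leaves as the fragmentation
of the functions it represents.

Only $2m$ directions of the parameter space can matter. For a vector space $V$ of
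linear forms, let $\Aff_V$ consist of $\pm\infty$ and the functions in $\Aff$ with
linear part in $V$. Put $\kappa=\min(k,2m)$.

\begin{lemma}\label{l:dim}
For every system there is a space $V$ of dimension at most $\kappa$ with the
following properties.
\begin{enumerate}
\item Let $e$ be an alternative, or an argument of a minimum or a test. Replace in
$e$ each minimum by one of its arguments, each test by its second argument or by
$-\infty$, and each unknown by an element of $\Aff_V$. Products $0\cdot e'$ may
also be replaced by $0$. The result lies in $\Aff_V$.
\item Any $N$ comparisons $\phi\leq\phi'$ with $\phi,\phi'\in\Aff_V$ attain at most
$(N+1)^\kappa$ combinations of truth values.
\end{enumerate}
\end{lemma}

\begin{proof}
Leading constants aside, there are at most $m_\vee+2m_\wedge+2m_;\leq2m$ such
expressions $e$. In each of them, replace all constants, unknowns, minima and
tests by $0$. Let $V$ be spanned by the remaining linear forms. The first claim
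follows by induction on $e$. The second is the usual bound
$\sum_{i\leq\kappa}\binom Ni$ for $N$ halfspaces in dimension $\kappa$, cf.\
\cite[Lemma~1]{GSS14}.
\end{proof}

\noindent
A \emph{strategy} $\sigma$ selects one alternative for each unknown. Deleting all
other alternatives from $\E_\pi$ gives the system $\E_\pi(\sigma)$. For a fixed
$\pi$, strategy iteration starts with the strategy $\sigma_1$ that selects the
leading constants. \emph{Round} $i$ determines the greatest solution $\rho_i$ of
$\E_\pi(\sigma_i)$ and then the \emph{successor} $\sigma_{i+1}$. An unknown keeps
its alternative if that alternative is maximal under $\rho_i$. Otherwise it
\emph{switches} to the first maximal one. The \emph{run} for $\pi$ ends with the
first round in which nothing switches.

We rely on two known facts \cite{GS07,GS08}, see also \cite[Section~3]{GSS14}. The
last assignment $\rho_i$ of the run is the least solution of $\E_\pi$. Each
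$\rho_i$ can be computed by $n$ round-robin sweeps over $\E_\pi(\sigma_i)$, starting
from $\infty$. PSI carries out this computation for all $\pi$ in parallel. We say
that $\E$ \emph{takes at most $d$ rounds} if this holds for the run of every
$\pi\in\ZZ^k$.

\begin{lemma}\label{l:run}
In every run, $\rho_1\leq\rho_2\leq\ldots$, and there are at most $2^m$ rounds. If
$\sigma_i$ selects an alternative other than the leading constant, then under
$\rho_i$ all its subexpressions exceed $-\infty$ and all its tests succeed.
\end{lemma}

\begin{proof}
The assignment $\rho_i$ is dominated by its right-hand sides in
$\E_\pi(\sigma_{i+1})$, strictly so at each unknown that switches. Hence
$\rho_i\leq\rho_{i+1}$, and the two differ if a switch occurs. So the rounds use
distinct strategies, of which there are at most $2^{m_\vee}$. An alternative exceeds
$-\infty$ when an unknown switches to it, and by monotonicity ever after. Finally,
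a failing test or a subexpression with value $-\infty$ would give the whole
alternative the value $-\infty$.
\end{proof}

\section{Profiles of Rounds}\label{s:upper}

The bound \eqref{eq:old} charges for every comparison in each of the $n$ sweeps.
We only record the comparisons at the end of a round. Given $\sigma$ and $\pi$,
evaluate all alternatives of $\E$ under the greatest solution of $\E_\pi(\sigma)$.
The \emph{profile} of $\sigma$ at $\pi$ states which arguments of each minimum are
minimal, which tests succeed, and what the successor of $\sigma$ is. There are at
most $3^{m_\wedge}2^{m_;}2^{m_\vee}\leq3^m$ conceivable profiles $\tau$, and at most
$4^m$ pairs $(\sigma,\tau)$.

The equations selected by $\sigma$ and $\tau$ can be cyclic, so they need not have a
unique solution. The following lemma shows that the profile determines the result
of the round nevertheless.

\begin{lemma}\label{l:profile}
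For every pair $(\sigma,\tau)$, there are functions $\phi_\bx\in\Aff_V$ and a
polyhedron $P(\sigma,\tau)$, defined by at most $4m$ possibly negated comparisons
within $\Aff_V$, such that:
\begin{enumerate}
\item If $\pi\in P(\sigma,\tau)$, then $\bx\mapsto\phi_\bx(\pi)$ is the greatest
solution of $\E_\pi(\sigma)$, and the profile of $\sigma$ at $\pi$ is $\tau$.
\item If $\sigma$ occurs in the run for $\pi$ and has the profile $\tau$ at $\pi$,
then $\pi\in P(\sigma,\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an occurrence of a subexpression \emph{active} if it lies in an alternative
selected by $\sigma$. The \emph{grounded} occurrences form the least set of active
occurrences which contains
\begin{itemize}
\item all constants other than $\infty$, all $\pm\bp$, and all products $0\cdot e$;
\item an occurrence of $\bx$, if it contains the selected alternative of $\bx$;
\item $e_1+e_2$, if it contains $e_1$ and $e_2$;
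\item $c\cdot e$ with $c\geq1$, and likewise $e'\,;e$, if it contains $e$;
\item $e_1\wedge e_2$, if it contains an argument that is minimal according to
$\tau$.
\end{itemize}
This set depends only on $\sigma$ and $\tau$. Fix a derivation for each grounded
$e$. Following it, we obtain a function $\psi_e\in\Aff$. Here $0\cdot e'$ is read as
$0$, a test as its second argument, and a minimum as the argument used in the
derivation. None of these readings decreases a value. By induction,
\begin{equation}\label{eq:psi}
\sem{e}_\pi\,\xi\leq\psi_e(\pi)
\quad\text{for every $\pi$ and every solution $\xi$ of $\E_\pi(\sigma)$,}
\end{equation}
where $\sem e_\pi\,\xi$ is the value of $e$ under $\pi$ and $\xi$. Let
$\phi_\bx=\psi_e$ if the selected alternative $e$ of $\bx$ is grounded, and
$\phi_\bx=\infty$ otherwise. For each subexpression $e$ of $\E$, obtain $\phi_e$ by
substituting the $\phi_\bx$ and resolving minima and tests as $\tau$ prescribes.

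The polyhedron $P(\sigma,\tau)$ is defined by two groups of conditions. First,
$\phi_\bx=\phi_e$ for each $\bx$ and its selected alternative $e$. Second, the
functions $\phi_e$ compare as $\tau$ states. This takes one condition per minimum
and per test. For an equation with $r+1$ alternatives it takes $r$ conditions,
each of which compares the alternative of the successor with one of the others,
strictly or weakly. These are $n+m\leq2m$ conditions, and each consists of at most
two comparisons. By Lemma~\ref{l:dim}, all compared functions lie in $\Aff_V$.

Let $\pi\in P(\sigma,\tau)$. By the second group, $\phi_e(\pi)$ is the true value of
$e$ under $\bx\mapsto\phi_\bx(\pi)$. By the first group, this assignment solves
$\E_\pi(\sigma)$. By \eqref{eq:psi}, it is the greatest solution. This proves the
first claim.

For the second claim, let $\rho$ be the greatest solution of $\E_\pi(\sigma)$. It
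suffices to show that $\rho(\bx)=\phi_\bx(\pi)$ for all $\bx$. By Lemma~\ref{l:run}
and the meaning of $\tau$, the three readings above are exact under $\rho$. So
\eqref{eq:psi} is an equality for $\xi=\rho$. It remains to show that every active
occurrence which is not grounded has the value $\infty$. Lemma~\ref{l:run} excludes
$-\infty$. Let $U$ be the set of those with a finite value. Obtain $\rho'$ from
$\rho$ by adding $1$ to each unknown whose selected alternative is in $U$. We claim
that
\begin{equation}\label{eq:raise}
\sem e_\pi\,\rho'\geq\sem e_\pi\,\rho+1\qquad\text{for all }e\in U ,
\end{equation}
and use induction on $e$. For an unknown, the claim holds by construction. A sum in
$U$ has a summand in $U$. A product $c\cdot e$ in $U$ has $c\geq1$ and $e\in U$. A
test in $U$ still succeeds under $\rho'$ and has its second argument in $U$. For a
minimum in $U$, all minimal arguments are in $U$, and any other argument is already
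larger by at least $1$.

By \eqref{eq:raise} and monotonicity, $\rho'$ is dominated by its right-hand sides
in $\E_\pi(\sigma)$. Hence $\rho'\leq\rho$, i.e., $\rho'=\rho$. Then
\eqref{eq:raise} forces $U=\emptyset$.
\end{proof}

\noindent
A run thus visits a sequence of polyhedra from one fixed list. We can count either
the sequences or the cells cut out by the list, and obtain:

\begin{theorem}\label{t:upper}
Let $\E$ have $m$ operators and $k$ parameters, and take at most $d$ rounds. Its
least solution
\begin{enumerate}
\item has fragmentation at most $3^{dm}$;
\item has a region tree with at most $(4m\cdot4^m+1)^{\min(k,2m)}$ leaves;
\item has a decision diagram with $2^{O(m)}$ nodes.
\end{enumerate}
On each region in 1 and 2, all strategies $\sigma_i$ are constant and all
assignments $\rho_i$ are given by functions from $\Aff$.
\end{theorem}

\begin{proof}
Classify the settings by the sequence of profiles $\tau_1,\tau_2,\ldots$ of their
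runs. This sequence determines the strategies and the end of the run, so there are
at most $3^{dm}$ classes. By Lemma~\ref{l:profile}, a class equals
$\bigcap_iP(\sigma_i,\tau_i)$, and each $\rho_i$ is given by functions from $\Aff$ on
it.

All polyhedra $P(\sigma,\tau)$ together use at most $4m\cdot4^m$ comparisons. Branch
on them in any fixed order, and skip those whose outcome is implied. Two settings
at the same leaf lie in the same polyhedra. By Lemma~\ref{l:profile} and induction
on the rounds, their runs have the same profiles. Lemma~\ref{l:dim} bounds the
number of leaves.

For the diagram, introduce an entry point $(i,\sigma)$ for each $i\leq2^m$ and each
strategy $\sigma$. The root is $(1,\sigma_1)$. From $(i,\sigma)$, test membership in
the polyhedra $P(\sigma,\tau)$ one after the other. Upon success, let $\sigma'$ be
the successor named by $\tau$. If $\sigma'=\sigma$, output the functions $\phi_\bx$.
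Otherwise continue at $(i+1,\sigma')$. By Lemmas~\ref{l:run} and~\ref{l:profile},
every setting follows its run to an output, so the remaining edges may lead to any
sink. This takes $O(m\cdot8^m)$ nodes.
\end{proof}

\section{Reusing a Subsystem}\label{s:lower}

Fix $\ell\geq2$ and $t\geq1$. Put $L=2^\ell$ and $I=\{p\in\ZZ:|p|\leq L/2\}$. The set
$I$ contains $2^{\ell-1}$ odd numbers. For $0\leq i<\ell$, let $w_i=2^{\ell-1-i}$ and
\[
f_0(p)=2p,\qquad f_{i+1}(p)=w_i-|f_i(p)| .
\]

\begin{lemma}\label{l:fold}
For $p\in I$, we have $f_\ell(p)=1$ if $p$ is odd, and $f_\ell(p)=-1$ if $p$ is even.
\end{lemma}

\begin{proof}
By induction, $|f_i(p)|\leq2^{\ell-i}$, and $f_i(p)\equiv2p\pmod4$ for
$i\leq\ell-2$. If $p$ is odd, then $|f_{\ell-2}(p)|=2$ and $f_{\ell-1}(p)=0$. If $p$
is even, then $|f_{\ell-2}(p)|\in\{0,4\}$ and $|f_{\ell-1}(p)|=2$.
\end{proof}

\noindent
We realize $f_i$ as the difference of two unknowns $\ba_i$ and $\bb_i$. The
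following acyclic blocks have inputs $\ba_0,\bb_0$ and output $\bz$. The index $i$
ranges over $0,\ldots,\ell-1$, and $\bv_0$ stands for $0$.
\[
\begin{array}{llll}
\G_1: & \ba_{i+1}=(\ba_i\wedge\bb_i)+w_i
      & \bb_{i+1}=\ba_i\vee\bb_i
      & \bz=\ba_\ell+(-L/2)\\[6pt]
\G_2: & \ba_{i+1}=\ba_i+\bb_i+w_i
      & \bb_{i+1}=2\cdot\ba_i\vee2\cdot\bb_i
      & \bz=\ba_\ell+\bb_\ell\\[6pt]
\G_3: & \ba_{i+1}=2\cdot(\ba_i\wedge\bb_i)+w_i
      & \bb_{i+1}=\ba_i+\bb_i
      & \bz=2\cdot\ba_\ell+\bv_\ell\\
      & \bu_i=\ba_i\vee\bb_i
      & \bv_{i+1}=3\cdot\bv_i+2\cdot\bu_i+(-w_i)
\end{array}
\]
Block $\G_1$ describes the upper bounds of $a$ and $b$ in the procedure of
Example~\ref{e:prog}. Block $\G_2$ has no minimum. Block $\G_3$ is designed for few
rounds: none of the maxima $\bu_i$ depends on another one.

\begin{lemma}\label{l:blocks}
On the inputs $\ba_0=c+p$ and $\bb_0=c-p$ with $c\in\ZZ$ and $p\in I$, each block
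outputs $Kc+h(p)$ for a constant $K$ and a function $h:I\to\ZZ$.
\begin{enumerate}
\item For $\G_1$ and $\G_3$, we have $h(p)\geq0$ iff $p$ is odd.
\item For $\G_2$, all values of $h$ are odd, and
$h\bigl(\frac{p+p'}2\bigr)<\frac{h(p)+h(p')}2$ for distinct odd $p,p'\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each block, $\ba_{i+1}-\bb_{i+1}=w_i-|\ba_i-\bb_i|$. Hence $\ba_i-\bb_i=f_i(p)$.

In $\G_1$, step $i$ adds $w_i$ to $\ba_i+\bb_i$. So $\ba_\ell+\bb_\ell=2c+L-1$ and
$\bz=c+(f_\ell(p)-1)/2$. In $\G_3$, each step triples $\ba_i+\bb_i+\bv_i$. So
$\bz=(\ba_\ell+\bb_\ell+\bv_\ell)+(\ba_\ell-\bb_\ell)=2\cdot3^\ell c+f_\ell(p)$. In
both cases, Lemma~\ref{l:fold} gives the claim.

In $\G_2$, adding $c$ to both inputs adds $2^ic$ to $\ba_i$ and to $\bb_i$. So
$K=2L$. For $c=0$, the values $\ba_\ell$ and $\bb_\ell$ are convex functions of a real
argument $p$, with sum $h$ and difference $f_\ell$. On $I$, their sum is odd because
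their difference is. Suppose the strict inequality fails. Then the convex function
$h$ is affine between $p$ and $p'$. So are its two convex summands, and hence
$f_\ell$. This contradicts Lemma~\ref{l:fold}.
\end{proof}

\noindent
We now feed $t$ inputs through one copy of a block. Add the equations
\begin{equation}\label{eq:in}
\ba_0=0\vee\bigvee_{j=1}^t\bigl(\by_{j-1}+jL+\bp_j\bigr)\qquad\qquad
\bb_0=0\vee\bigvee_{j=1}^t\bigl(\by_{j-1}+jL+(-\bp_j)\bigr)
\end{equation}
where $\by_0$ stands for $0$. Let $g_j$ be the expression $\bz+(-KjL)+(-\bs_j)$, with
further parameters $\bs_j$. For $j=1,\ldots,t$, we close the cycle either by
\begin{equation}\label{eq:test}
\by_j=g_j\,;\by_{j-1}
\end{equation}
or, if tests are to be avoided, by
\begin{equation}\label{eq:notest}
\by_j=\by_{j-1}+\bigl(((t+1)L\cdot g_j)\wedge0\bigr).
\end{equation}

\begin{lemma}\label{l:reuse}
Let $p_1,\ldots,p_t\in I$ and $s_1,\ldots,s_t\in\ZZ$ be the values of the parameters.
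In the least solution, $\by_t=0$ if $h(p_j)\geq s_j$ for all $j$, and $\by_t<0$
otherwise.
\end{lemma}

\begin{proof}
In both variants, the right-hand side for $\by_j$ is at most $\by_{j-1}$, with
equality if $g_j\geq0$.

Assume that $h(p_j)\geq s_j$ for all $j$. If $\by_{j-1}=0$ in the least solution,
then $\ba_0\geq jL+p_j$ and $\bb_0\geq jL-p_j$. As the block is monotonic,
$\bz\geq KjL+h(p_j)$. Thus $g_j\geq0$ and $\by_j=0$. By induction, $\by_t=0$.

Now assume that $h(p_j)<s_j$ for some $j$. Let $\beta=-\infty$ for \eqref{eq:test},
and $\beta=-(t+1)L$ for \eqref{eq:notest}. Assign $0$ to $\by_i$ for $i<j$, and
$\beta$ to $\by_i$ for $i\geq j$. Assign $jL+p_j$ to $\ba_0$ and $jL-p_j$ to $\bb_0$,
and evaluate the block on these inputs. This assignment dominates its right-hand
sides. In \eqref{eq:in}, the alternatives with index below $j$ are at most $jL-L/2$,
and those with index above $j$ are negative. For $\by_j$, we have $g_j\leq-1$, so the
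right-hand side is at most $\beta$. For $i\neq j$, the unknowns $\by_i$ and
$\by_{i-1}$ have the same value. Hence $\by_t\leq\beta<0$ in the least solution.
\end{proof}

\noindent
Call a set $Q$ of settings \emph{scattered} if $\rho^*\,\by_t$ is zero on $Q$, and is
negative at some integer point of the segment between any two distinct points of
$Q$. A convex set on which $\rho^*\,\by_t$ agrees with an element of $\Aff$ contains
at most one point of $Q$. So at least $|Q|$ regions are needed, even if regions may
overlap.

For $\G_1$ and $\G_3$ we replace each $\bs_j$ by $0$, which leaves $t$ parameters. For
$\G_2$ we keep all $2t$ parameters.

\begin{lemma}\label{l:scattered}
Each of these systems has a scattered set of size $2^{(\ell-1)t}$.
\end{lemma}

\begin{proof}
For $\G_1$ and $\G_3$, take the vectors in $I^t$ with only odd entries. For two of
them, write $\pi'-\pi=2^i v$, where $i\geq1$ and $v\in\ZZ^t$ has an odd entry. Then
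$\pi+v$ lies on the segment and has an even entry. For $\G_2$, take the settings where
each $p_j\in I$ is odd and $s_j=h(p_j)$. All their entries are odd, so the midpoint of
two of them is integral. By Lemma~\ref{l:blocks}, it violates $h(p_j)\geq s_j$ for
some $j$. In both cases, Lemma~\ref{l:reuse} applies.
\end{proof}

\noindent
With $\G_1$ and \eqref{eq:test}, this proves the claim of Example~\ref{e:prog}. There,
$\by_j=0$ expresses that the point after line $j$ is reachable.

It remains to control the number of rounds. Leading constants $-\infty$ would make
the equations of a block switch on one level per round. We therefore \emph{pad} the
block. Go through its equations in the order of their dependencies. Evaluate each
right-hand side on the leading constants of the earlier unknowns, and take the
result minus $1$ as the leading constant of the equation. By monotonicity, these
constants are not maximal alternatives as long as every unknown is at least its
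leading constant. In particular, padding leaves the block unchanged on inputs
$\ba_0,\bb_0\geq0$, and Lemmas~\ref{l:reuse} and~\ref{l:scattered} remain valid.

\begin{lemma}\label{l:rounds}
The system consisting of the padded block $\G_3$, \eqref{eq:in} and \eqref{eq:test}
has $6\ell+4t+1$ operators and takes at most $3t+4$ rounds.
\end{lemma}

\begin{proof}
The equations for $\ba_{i+1},\bb_{i+1},\bu_i,\bv_{i+1}$ have $2,1,2,1$ operators, and
that for $\bz$ has one. Each $j$ contributes two operators to \eqref{eq:in} and two
to \eqref{eq:test}.

Consider the run for an arbitrary $\pi\in\ZZ^t$. In round~1, all unknowns of the
block other than the inputs leave their leading constants for good. Afterwards,
only $\ba_0$, $\bb_0$, the $\bu_i$ and the $\by_j$ can switch. By Lemma~\ref{l:run},
each $\by_j$ switches at most once. Its value is $-\infty$ before the switch and $0$
after it.

Suppose that no $\by_j$ switches in the rounds $r$, $r+1$ and $r+2$, where $r\geq2$.
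Then the alternatives of $\ba_0$ and $\bb_0$ have the same values in these three
rounds. Maximal ones are selected at the end of round $r$, and they are kept.
Therefore $\rho_{r+1}$ and $\rho_{r+2}$ agree on $\ba_0$ and $\bb_0$, and thus on all
$\ba_i$ and $\bb_i$. The alternatives selected for the $\bu_i$ at the end of round
$r+1$ are then still maximal in round $r+2$. So nothing switches in that round.

The rounds $2,\ldots,3t+4$ form $t+1$ groups of three. In one of these groups no
$\by_j$ switches, unless the run has ended earlier.
\end{proof}

\noindent
Let $F(m,k,d)$ be the largest fragmentation of the least solution of a system with
at most $m$ operators and at most $k$ parameters that takes at most $d$ rounds.
Combining both directions, we arrive at the main result:

\begin{theorem}\label{t:main}
For all $m\geq26$, $k\geq1$ and $d\geq7$,
\[
\log_2F(m,k,d)=\Theta\bigl(m\cdot\min(k,d,m)\bigr)
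\]
with absolute constants. The lower bound holds for a single unknown with values in
$\{-\infty,0\}$, in a system of $O(m)$ symbols whose constants have $O(m)$ bits.
\end{theorem}

\begin{proof}
The upper bound follows from the first two parts of Theorem~\ref{t:upper}. For the
lower bound, let $\ell=\lfloor(m-2)/12\rfloor\geq2$ and
$t=\min(k,\lfloor(d-4)/3\rfloor,\lfloor m/8\rfloor)\geq1$. The system of
Lemma~\ref{l:rounds} respects all three limits. By Lemma~\ref{l:scattered}, its
fragmentation is at least $2^{(\ell-1)t}$.
\end{proof}

\noindent
Without a limit on the rounds, the worst-case size of a smallest region tree is
thus $2^{\Theta(m\cdot\min(k,m))}$. For decision diagrams it is $2^{\Theta(m)}$.
The lower bound for diagrams is the case $t=1$, since $N$ inequalities cut a line
into at most $N+1$ intervals.

\section{Restricted Systems}\label{s:restricted}

We say that a system uses \emph{amplification} if it contains a sum in which both
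summands contain unknowns, or a product $c\cdot e$ in which $e$ contains an unknown.
We call minimum, tests and amplification the three \emph{features}. Maximum is
always allowed, and the number of rounds is not limited in this section.

\begin{theorem}\label{t:features}
\begin{enumerate}
\item For any two features and $k\geq2$, the worst-case fragmentation of the least
solutions of systems that use only these features is
$2^{\Theta(m\cdot\min(k,m))}$, for large $m$.
\item If a system uses only minimum, or only amplification, the fragmentation of
its least solution is $2^{O(m)}$. If it uses only tests, the fragmentation is
$2^{O(m\log^2m)}$. Both bounds hold for any number of parameters.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, use $\G_1$ with \eqref{eq:test}, which has no amplification;
$\G_2$ with \eqref{eq:test}, which has no minimum; and $\G_2$ with
\eqref{eq:notest}, which has no tests. Each has $O(\ell+t)$ symbols and at most $2t$
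parameters. Apply Lemma~\ref{l:scattered} with $\ell=\Theta(m)$ and
$t=\Theta(\min(k,m))$. Theorem~\ref{t:upper} gives the upper bound.

We turn to the second part. In a system without tests, whether the result of an
operation is $-\infty$ depends only on which arguments are $-\infty$. By Kleene
iteration, the same expressions have the value $-\infty$ in the least solution for
all $\pi$. In the first two cases below, we delete these unknowns and alternatives.

\medskip\noindent\emph{Only minimum.}
Introduce a new parameter $\omega$. Replace the constant $\infty$ by $\omega$, and
then each alternative $e$ by $e\wedge\omega$. The least solution $\rho_\omega$ of the
new system is finite. It grows with $\omega$, and its supremum is the least solution
of $\E_\pi$, because the same holds for each Kleene iterate.

The \emph{type} of a finite solution $\xi$ lists the minimal arguments of each
minimum and the maximal alternatives of each unknown. There are $2^{O(m)}$ types.
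Given a type, define the \emph{supported} expressions inductively. Expressions
without unknowns are supported. An unknown is supported if one of its maximal
alternatives is. A sum is supported if both summands are, and a minimum if all its
minimal arguments are. We claim that $\xi=\rho_\omega$ iff all unknowns are
supported.

If some unknowns are unsupported, decrease all of these by $1$. By structural
induction, every unsupported expression decreases by at least $1$. This includes
all maximal alternatives of the decreased unknowns, and their other alternatives
were already smaller by at least $1$. The new assignment dominates its right-hand
sides, so $\xi$ is not least.

Conversely, suppose that $\delta=\max_\bx(\xi(\bx)-\rho_\omega(\bx))$ is positive.
Without amplification, every expression drops by at most $\delta$ when we pass from
$\xi$ to $\rho_\omega$. By induction on the definition, every supported expression
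drops by less than $\delta$. For a minimum, this uses that an argument which is not
minimal starts strictly higher. So an unknown that attains $\delta$ is unsupported.
This proves the claim.

For the type of a least solution, the derivations of support express all unknowns
as affine functions of $(\pi,\omega)$. By the claim, $\rho_\omega$ has this type
exactly where these functions form a solution of this type. That set is a
polyhedron. Hence, for fixed $\pi$, the type is the same for all large $\omega$. The
settings with a given eventual type form a polyhedron, which is defined by the
inequalities that do not involve $\omega$. On it, the limit of each of the affine
functions is affine or $\infty$.

\medskip\noindent\emph{Only amplification.}
After replacing products $0\cdot e$ by $0$, each alternative has the form
$\lambda+\sum_ic_i\bx_i$ with $\lambda\in\Aff$ and all $c_i\geq1$. Treat the strongly
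connected components of the dependency graph bottom-up. Fix a convex region on
which the earlier unknowns are given by functions from $\Aff$, and substitute these.
Let the current component have $m'$ alternatives. Its unknowns are either all
finite or all $\infty$. The latter holds throughout the region if some $\lambda$ is
$\infty$.

Otherwise, consider the $m'$ linear inequalities $\bx\geq e$. The least solution is
finite iff they have a real solution, since a real solution bounds all Kleene
iterates. By Farkas' lemma, this is a conjunction of inequalities over $\pi$, one
for each extreme ray of the cone of non-negative multipliers that eliminate the
unknowns. An extreme ray is determined by its support, so there are at most
$2^{m'}$ of them. We divide the infinite case according to the first violated
inequality.

We divide the finite case according to the set $T$ of inequalities that are tight
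at the least solution. When Kleene iteration first gives $\bx$ its final value, it
uses a tight alternative. The unknowns in this alternative already have their
final values, since all $c_i\geq1$. So $T$ contains an acyclic choice of one
alternative per unknown. Fix such a choice for each $T$. It defines affine functions
$\phi_\bx$ which bound every solution from below. The settings with tight set $T$ are
therefore those where the $\phi_\bx$ satisfy the inequalities in $T$ with equality
and the others strictly. This is a polyhedron.

Each region is thus split into at most $2^{m'+1}$ parts. There are at most $2m$
alternatives and $m$ components, which gives at most $2^{3m}$ regions.

\medskip\noindent\emph{Only tests.}
For a set $\Gamma$ of tests, obtain $e^\Gamma$ from $e$ by replacing each test in
$\Gamma$ by its second argument and each other test by $-\infty$. Let $\rho^\Gamma$
be the least solution of the resulting system. Put $\Gamma_0=\emptyset$. Obtain
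$\Gamma_{i+1}$ from $\Gamma_i$ by adding all tests $e\,;e'$ for which $e^{\Gamma_i}$
is non-negative under $\rho^{\Gamma_i}$. By induction, all tests in $\Gamma_i$ succeed
under the least solution of $\E_\pi$, and $\rho^{\Gamma_i}$ lies below that solution.
We have $\Gamma_{m+1}=\Gamma_m$. By monotonicity and structural induction, exactly
the tests in $\Gamma_m$ succeed under $\rho^{\Gamma_m}$. So $\rho^{\Gamma_m}$ solves
$\E_\pi$ and is its least solution.

There are at most $(m+1)^m$ chains $\Gamma_0\subseteq\ldots\subseteq\Gamma_m$. Fix
one. For each $\Gamma$ in it, every modified alternative is $\lambda$ or
$\bx+\lambda$ with $\lambda\in\Aff_V$. Thus $\rho^\Gamma(\bx)$ is the supremum of the
weights of walks from $\bx$ to an extra node $o$, in a graph on $n+1$ nodes. Let
$D_{\bx\by}$ be the largest weight of a walk from $\bx$ to $\by$ with at most $N$
edges, where $N$ is the least power of two above $n$. Then $\rho^\Gamma(\bx)=\infty$
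if there is a node $\by$ with $D_{\by\by}>0$ and $D_{\bx\by},D_{\by o}>-\infty$.
Otherwise $\rho^\Gamma(\bx)=D_{\bx o}$.

Compute $D$ by repeated squaring, for all $\Gamma$ in the chain simultaneously, and
then evaluate the $\rho^\Gamma$ and the tests. This takes $O(\log m)$ steps. Within
each region obtained so far, a step makes $m^{O(1)}$ comparisons in $\Aff_V$. By
Lemma~\ref{l:dim}, it splits the region into at most $m^{O(m)}$ polyhedra. We end
with $2^{O(m\log^2m)}$ polyhedra. In each of them, either all settings generate the
fixed chain or none does. Keep those of the first kind. Over all chains, they
partition $\ZZ^k$ as required.
\end{proof}

\section{Consequences for Implementations}\label{s:impl}

Theorem~\ref{t:upper} concerns the results of the rounds. PSI also has to represent
the values that arise during the sweeps. For these, a small number of rounds does
not help.

\begin{theorem}\label{t:inner}
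Every value computed during a sweep of PSI has fragmentation $2^{O(m^2)}$. There
are systems with $n,m_\wedge=\Theta(m)$ that take two rounds and for which, with a
suitable order of the equations, such a value has fragmentation
$2^{\Omega(n\cdot m_\wedge)}$.
\end{theorem}

\begin{proof}
On each leaf of the region tree from Theorem~\ref{t:upper}, the strategy of a round
is fixed. The $n$ sweeps evaluate at most $nm\leq m^2$ minima and tests, and each
evaluation at most doubles the number of regions.

For the lower bound, take $t=\ell$ and $c_j=(t+1-j)L$. For $j=1,\ldots,t$, let
\begin{align*}
\bx_j&=(j-t-1)\vee\bigl(\bx_{j+1}\wedge(c_j+\bp_j)\bigr)\\
\bx'_j&=(j-t-1)\vee\bigl(\bx'_{j+1}\wedge(c_j+(-\bp_j))\bigr)\\
\by_j&=\by_{j-1}+\ba_\ell+\bb_\ell
\end{align*}
where $\bx_{t+1}$ and $\bx'_{t+1}$ stand for $\infty$, and $\by_0$ for $0$. Add the
equations of $\G_3$ for the $\ba_i$ and $\bb_i$, with inputs $\bx_1$ and $\bx'_1$. Pad
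these equations and those for the $\by_j$. The padded unknowns switch in round~1.
Since $\bx_{j+1}$ always exceeds $j-t-1$, the unknown $\bx_j$ switches in round~1 or
never, and likewise $\bx'_j$. So round~2 is the last one.

For $\pi\in I^t$, all unknowns switch in round~1. Let each sweep visit first
$\bx_1,\bx'_1,\ldots,\bx_t,\bx'_t$, then the $\ba_i,\bb_i$ for increasing $i$, and then
$\by_t,\ldots,\by_1$. In sweep $j\leq t$ of round~2, the inputs of the block are
$\min_{i\leq j}(c_i\pm p_i)=c_j\pm p_j$. Hence $\ba_\ell+\bb_\ell=2Lc_j+\bar h(p_j)$,
where $\bar h$ is the sum of two concave functions with difference $f_\ell$. After
sweep $t$, the value of $\by_t$ is $\sum_j\bar h(p_j)$ plus a constant. By the
argument of Lemma~\ref{l:blocks}, its value at the midpoint of two distinct vectors
with odd entries is strictly above the average. So these $2^{(\ell-1)t}$ vectors lie
in distinct regions.
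\end{proof}

\noindent
Our examples use large constants, and a parity test would describe some of their
solutions succinctly. If the number of rounds is not limited, both objections can
be removed.

\begin{corollary}\label{c:robust}
There are systems of $s$ symbols, with all finite numbers between $-3$ and $3$,
whose least solutions need $2^{\Omega(s^2)}$ regions. This holds even if regions may
overlap, and each region may be the intersection of a convex set with finitely many
linear congruences.
\end{corollary}

\begin{proof}
Take $\G_3$ without padding, together with \eqref{eq:in} and \eqref{eq:test}, and let
$t=\ell$. Its large numbers are the additive constants $\pm w_i$, $jL$ and $-KjL$.
They can be generated from $\pm1$ by $O(\ell)$ further equations, each of which
doubles, triples or adds. Now replace these constants $\pm1$ by $\pm\bq$ for a new
parameter $\bq$. All operations commute with multiplication by a positive integer
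$q$. By Kleene iteration, the least solution at $(q\pi,q)$ is $q$ times the former
least solution at $\pi$.

Given a finite list of regions, let $q$ be a common multiple of all its moduli. Then
all points $(q\pi,q)$ satisfy the same congruences from the list. Hence no region
contains the images of two points of the scattered set from
Lemma~\ref{l:scattered}.
\end{proof}

\noindent
Fragmentation also limits solvers for systems without parameters. If minimum is
only taken with constants, and there are no tests, least solutions can be computed
with cubically many arithmetic operations \cite{LS07,GLR09}. Call a deterministic
algorithm \emph{linear} if it accesses the additive constants of its input only
through addition, subtraction, comparison, and multiplication by numbers that do
not depend on these constants.

\begin{corollary}\label{c:compare}
Consider systems of $s$ symbols without parameters or tests, in which minimum is
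only taken with $0$. Every linear algorithm that decides whether a given unknown is
negative in the least solution makes $\Omega(s^2)$ comparisons in the worst case.
\end{corollary}

\begin{proof}
Take $\G_2$ with \eqref{eq:in} and \eqref{eq:notest}, and let $t=\ell=\Theta(s)$. Run
the algorithm on the systems $\E_\pi$. The settings that produce the same outcomes
of all comparisons form a convex set, and they receive the same answer. Such a set
contains at most one point of the scattered set. A comparison has at most three
outcomes, so some input requires $(\ell-1)t/\log_23$ comparisons.
\end{proof}

\noindent
The hard inputs contain numbers of $\Theta(s)$ bits. Corollary~\ref{c:compare} thus
concerns the uniform cost measure, and it is not a superlinear bound on bit
complexity.

\section{Related Work}\label{s:related}

The closest work is \cite{GSS14}, which introduced the equations, PSI, region trees
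and the bound \eqref{eq:old}. It also bounds the coefficients that can occur.
Counting all inequalities with such coefficients gives another bound on the number
of regions, which is singly exponential. Its exponent, however, is quadratic in $k$
and depends on the numbers in the system. The underlying strategy iteration is due
to Gawlitza and Seidl \cite{GS07,GS08}. The grounded expressions of
Lemma~\ref{l:profile} play the role of a shortest-path tree for their generalized
Bellman--Ford algorithm. Monniaux and Seidl \cite{MS26} have recently revisited
max-policy iteration, and they name parametric systems as future work.

Block $\G_1$ is a variant of Barth's example. Related constructions give
exponentially many pieces for priced timed games \cite{FIS20}, and repeated folding
is a standard tool for neural networks \cite{MPCB14}. Blocks $\G_2$ and $\G_3$ use
the known device of tracking a piecewise affine function as the difference of two
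convex or two concave functions, see, e.g., \cite{ZNL18}. Folding in an acyclic
system cannot yield more than $2^m$ regions. Gawlitza and Monniaux \cite{GM11} let a
growing interval bound enumerate inputs to a fixed piece of code. They do this in
order to prove $\Pi_2^p$-hardness for an analysis that treats loop-free code
exactly. Our construction shares the idea of using the ascent to the fixpoint as a
clock. It applies this idea to plain integer equations, where it makes the
fragmentations of the successive uses multiply.

For shortest paths with one parameter, Gusfield \cite{Gus80} and Carstensen
\cite{Car83} showed that the worst-case number of pieces is $n^{\Theta(\log n)}$. The
squaring argument in Theorem~\ref{t:features} follows the idea of the upper bound.
The step from convex regions to comparisons in Corollary~\ref{c:compare} is that of
Dobkin and Lipton \cite{DL78}. Linear decision diagrams \cite{CGS09} share
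subgraphs, but order their inequalities. The diagrams of Theorem~\ref{t:upper} are
unordered and may contain unsatisfiable paths, so they give up both invariants of
region trees.

\section{Conclusion}\label{s:conc}

We have determined the worst-case fragmentation of least solutions of parametric
integer equations, up to a constant factor in the exponent. A constant number of
rounds can multiply the number of regions by $2^{\Omega(m)}$. This can happen
$\Theta(\min(k,m))$ times, and no more often. The effect already occurs in interval
analysis of a program that calls one procedure from several places. No choice of
inequalities or of their order avoids it for region trees, while unordered decision
diagrams do.

Several questions remain. The bound $3^{dm}$ holds for partitions, and we do not
know whether region trees of size $2^{O(dm)}$ always exist. For systems that use
only tests, we do not know whether the factor $\log^2m$ is needed. It is also open
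whether the lower bound of Theorem~\ref{t:inner} can be attained by one system for
every order of its equations.

\end{document}
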